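# Sidon Sets and the Convergence Rate of Primal-dual Gradient Algorithms for Partially Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what is lost when the penalty is removed from the augmented primal-dual gradient algorithm, and the objective is instead $\mu$-partially strongly convex with respect to each singular subspace of the constraint matrix. For quadratics nothing is lost: at large dual gain, the error halves in time $O(1/\mu)$. For general smooth objectives, the worst-case time is $R_\infty/\mu$ up to absolute constants, where $R_\infty$ is the squared constant in Rudin's inequality for the set of singular values. The quadratic rate therefore persists exactly when the singular values form a Sidon set. With $p$ distinct singular values, the largest loss is of order $p/\ln p$. For random singular values, the rate grows only logarithmically with the gain. The Sidon criterion extends to objectives that are not strongly convex.

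## I. Introduction

Primal-dual gradient dynamics converge exponentially on linearly constrained problems with a smooth, strongly convex objective [2]–[4]. Li and Nagahara [1] showed that, for the augmented Lagrangian, partial strong convexity in the null space of the constraint matrix $T$ is enough. Related relaxations appear in [5]–[7]. The penalty damps the other directions, and [1] notes that trajectories may oscillate without it. Each singular subspace of $T$ then carries an oscillation whose frequency is the singular value.

This suggests a question that, to our knowledge, has not been asked. *Remove the penalty, and impose the hypothesis of [1] on every singular subspace. How fast is the algorithm?*

Existing theory leaves open a factor $p$, the number of distinct singular values. Such an objective is $\mu/(p+1)$-strongly convex, and no result using only this modulus can give a time below order $p/\mu$. Linearization predicts $1/\mu$. Indeed, in the closest work, Wang and Chizat [8] show that under dominant coupling the local rate is governed by the least curvature along a singular vector. Holding and Lestas [9] describe the limiting oscillations, but do not address rates. Gaps between quadratic and general objectives have recently been studied for momentum methods [10], [11].

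We show that the answer depends on additive relations among the singular values. Theorem 1 bounds the worst-case time above and below by a single harmonic-analytic quantity. The bounds match up to absolute constants for every $T$ at large gain, for equally spaced singular values, and for random ones.

Several ingredients are classical: comparison with the undamped motion [12], martingale inequalities for uniformly convex norms [13], and the argument behind Chang's lemma [14]. We combine them in an adaptive version of a Riesz product, similar in spirit to stochastic localization [15].

*Notation:* $j$ is the imaginary unit, an overline denotes conjugation, and $\|\cdot\|$ is the Euclidean norm. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$. Constants are not optimized.

## II. Preliminaries

We study
$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad Tx=b. \tag{1}$$

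**Assumption 1.** $T\in\mathbb R^{m\times n}$ has full row rank.

Let $0<\sigma_1<\dots<\sigma_p$ be its distinct singular values, and put $\sigma_0=0$. Let $P_k$ be the orthogonal projector onto $E_k=\ker(T^\top T-\sigma_k^2I)$. The space $E_0=\ker T$ may be trivial. The spectral gap is $\delta=\min_{k\ge1}(\sigma_k-\sigma_{k-1})$. Fix constants $l\ge 2\mu>0$.

**Assumption 2.** $f$ is convex and $\nabla f$ is $l$-Lipschitz.

**Assumption 3.** For $k=0,\dots,p$ and all $x,x'$,
$$(\nabla f(x)-\nabla f(x'))^\top(x-x')\ge\mu\|P_k(x-x')\|^2 .$$

The case $k=0$ is the partial strong convexity of [1], written without coordinates.

Put $\gamma_k(t)=e^{j\sigma_kt}$ and $g_c=\sum_{k=1}^pc_k\gamma_k$ for $c\in\mathbb C^p$. Given $\theta>0$, let $\mathbb E$ denote the average over $t\in[0,\theta]$, and let $\|g\|_{s,\theta}=(\mathbb E|g|^s)^{1/s}$. For almost periodic $g$, the limit as $\theta\to\infty$ is denoted by $\|g\|_{s,\infty}$.

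**Definition 1.** The *resonance index* of $T$ on a window of length $\theta$ is
$$R(\theta)=\sup_{s\ge2,\ \|c\|=1}\frac{\|g_c\|_{s,\theta}^2}{s}. \tag{2}$$

The index is large when many of the oscillations frequently come into phase.

**Lemma 1.**

(a) $1/2\le R(\theta)\le p/2$, and the supremum is attained with $s\le2p$.

(b) $R(2\theta)\le R(\theta)$. The limit $R_\infty=\lim_{\theta\to\infty}R(\theta)$ exists, equals $\inf_\theta R(\theta)$, and is given by (2) with $\theta=\infty$.

(c) If $r\ge1$, $0\le h\le4^r$ and $\mathbb Eh=1$, then $\sum_k|\mathbb E[h\gamma_k^i]|^2\le8rR(\theta)$ for $i=1,2$.

(d) $R(\theta)\ge p/\big(8e\ln(e+\theta\sigma_p)\big)$.

*Proof.* (a) A single exponential with $s=2$ gives $1/2$, while $|g_c|^2\le p$ for $\|c\|=1$.

(b) Translation of $g_c$ preserves $\|c\|$. Covering $[0,\theta']$ by $N=\lceil\theta'/\theta\rceil$ windows therefore gives $R(\theta')\le(N\theta/\theta')R(\theta)$. This proves all but the last claim. That claim follows because the averages are equicontinuous in $(s,c)$ on the compact set $2\le s\le2p$, $\|c\|=1$, and so converge uniformly there.

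(c) Let $c_k=\overline{\mathbb E[h\gamma_k]}$ and $s=2r$. Then
$$\|c\|^2=\mathbb E[hg_c]\le(\mathbb E[h|g_c|^s])^{1/s}\le2\sqrt{2rR(\theta)}\,\|c\|.$$
The doubled frequencies have index $R(2\theta)\le R(\theta)$, which gives the case $i=2$.

(d) Take all $c_k=1$ and let $N=e+\theta\sigma_p$. Then $|g_c|\ge p/2$ on $[0,1/\sigma_p]$, which covers at least a fraction $1/N$ of the window. With $s=2\ln N$, we get $\|g_c\|_{s,\theta}^2\ge p^2/(4e)$. ∎

The *Sidon constant* of a finite set $\Lambda\subset\mathbb R$ is the least $S$ such that $\sum|c_\omega|\le S\sup_t|\sum_{\omega\in\Lambda}c_\omega e^{j\omega t}|$ for all $c$. We use the following published results.

- **(F1)** [16] If the frequencies of $g=\sum c_\omega e^{j\omega t}$ are at least $8/\theta$ apart, then $\|g\|_{2,\theta}^2\le(1+\pi/4)\|c\|^2\le2\|c\|^2$.
- **(F2)** [17] In complex $L^s$ with $s\ge2$, we have $\|g+h\|_s^2+\|g-h\|_s^2\le2\|g\|_s^2+2(s-1)\|h\|_s^2$.
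- **(F3)** [18] A closed convex function is $\mu$-strongly convex for a norm if and only if its conjugate is $1/\mu$-smooth for the dual norm.
- **(F4)** [19], [20] For a finite set of frequencies, $R_\infty\lesssim S^2$ (Rudin). Conversely, $S$ is bounded by a universal function of $R_\infty$ (Pisier).
- **(F5)** [21] Suppose $\Lambda=-\Lambda$ and $0\notin\Lambda$. Every even function $\Lambda\to\{\pm1\}$ agrees on $\Lambda$ with the Fourier transform of a positive measure on the Bohr compactification of $\mathbb R$, whose mass is bounded in terms of $S$ alone.

## III. Primal-dual Algorithm without the Penalty

The algorithm is
$$\dot x=-\nabla f(x)-T^\top\lambda,\qquad\dot\lambda=Tx-b. \tag{3}$$
Multiplying the second equation by $\eta^2$ amounts, after rescaling $\lambda$, to replacing $(T,b)$ by $(\eta T,\eta b)$. We call $\eta$ the *gain*.

Move the unique KKT point to the origin, and let $F$ be $f$ minus its tangent there, so that $F\ge0=F(0)$. The error $z=(x,\lambda)$ satisfies
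$$\dot z=Jz-\begin{bmatrix}\nabla F(x)\\0\end{bmatrix},\qquad J=\begin{bmatrix}0&-T^\top\\T&0\end{bmatrix}, \tag{4}$$
and $\|z(t)\|$ is nonincreasing.

**Definition 2.** The *halving time* $\tau(f,T)$ is the least $t$ such that $\|z(t)\|\le\frac12\|z(0)\|$ for all solutions of (4). Its supremum over all $b$, and all $f$ satisfying Assumptions 2 and 3, is denoted by $\tau^*(T)$.

Since $\|z(t)\|\le2^{1-t/\tau}\|z(0)\|$, the halving time measures the global exponential rate with a fixed prefactor.

The undamped motion $z^\circ(t)=e^{Jt}z(0)$ has the form
$$x^\circ=a_0+\sum_{k=1}^p\operatorname{Re}(a_k\gamma_k),\qquad\lambda^\circ=\sum_{k=1}^p\sigma_k^{-1}T\operatorname{Im}(a_k\gamma_k),$$
where $a_0\in E_0$, $a_k\in E_k+jE_k$, and $\|z^\circ\|^2=\sum_{k=0}^p\|a_k\|^2$. Every such choice of coefficients occurs. We write $d=x-x^\circ$.

**Lemma 2.** Under Assumptions 1 and 2, the following hold for (4).

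(a) $\|z(t)-z^\circ(t)\|^2\le2\int_0^tF(x^\circ)$.

(b) If every solution satisfies
$$\|z(0)\|^2\le A\,\mathbb EF(x)+B\,\mathbb E\|d\|^2 \tag{5}$$
on $[0,\theta]$, then $\tau\le\theta+A+Bl\theta^2$.

*Proof.* Let $u=\nabla F(x)$. Skew-symmetry and convexity give
$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|z-z^\circ\|^2=u^\top(x^\circ-x)\le F(x^\circ),$$
which proves (a).

For (b), put $D=\|z(0)\|^2-\|z(\theta)\|^2=2\int_0^\theta u^\top x$. Since $u^\top x\ge F(x)$, we have $\mathbb EF(x)\le D/(2\theta)$. Since $u^\top x\ge\|u\|^2/l$, variation of constants gives
$$\|d(t)\|^2\le\Big(\int_0^\theta\|u\|\Big)^2\le l\theta D/2,\qquad 0\le t\le\theta.$$
With $Q=A+Bl\theta^2$, inequality (5) yields $D\ge(2\theta/Q)\|z(0)\|^2$. Thus $\|z(\theta)\|\le e^{-\theta/Q}\|z(0)\|$. Iterate this $\lceil Q/\theta\rceil$ times. ∎

To prove (5), we recover each $a_k$ from $x$. Assumption 3 with $k=0$ gives
$$\|a_0\|^2\le\tfrac4\mu\mathbb EF(x)+2\mathbb E\|d\|^2. \tag{6}$$
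The other coefficients are recovered from correlations.

**Lemma 3.** Let $k\ge1$, and let $\mathbb E'$ be the expectation under any distribution of $t$ on $[0,\theta]$. Put $\nu_i=\mathbb E'\gamma_k^i$, and suppose that $|\nu_1|,|\nu_2|\le1/4$. Then $V_k=\mathbb E'[P_kx\,\overline{(\gamma_k-\nu_1)}]$ satisfies
$$\|V_k\|^2\ge\tfrac1{32}\|a_k\|^2-\mathbb E'\|P_kd\|^2 .$$
The hypothesis holds for the uniform distribution when $\theta\ge8/\sigma_1$.

*Proof.* The contribution of $x^\circ$ to $V_k$ is
$$\tfrac12a_k(1-|\nu_1|^2)+\tfrac12\overline{a_k(\nu_2-\nu_1^2)},$$
whose norm is at least $\|a_k\|/4$. By Cauchy–Schwarz, the contribution of $d$ has squared norm at most $\mathbb E'\|P_kd\|^2$. Now use $\|v+v'\|^2\ge\frac12\|v\|^2-\|v'\|^2$. The last claim follows from $|\mathbb E\gamma_k^i|\le2/(\sigma_k\theta)$. ∎

The next lemma provides two benchmarks. Both bounds become $O(1/\mu)$ at large gain, for every $T$.

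**Lemma 4.** Let Assumptions 1–3 hold.

(a) If $f$ is quadratic, then $\tau\lesssim1/\mu+l/\delta^2$.

(b) If the penalty $\frac\alpha2\|Tx-b\|^2$ with $\alpha=\mu/\sigma_1^2$ is added to $f$, then $\tau\lesssim1/\mu+(l+\mu\sigma_p^2/\sigma_1^2)/\sigma_1^2$.

*Proof.* Use Lemma 3 with the uniform distribution.

In (a), write $F=\frac12x^\top Hx$, so that $H\succeq\mu P_k$, and take $\theta=8/\delta$. By duality, (F1) gives $\sum_k|\mathbb E[\psi\overline{\gamma_k}]|^2\le2\mathbb E|\psi|^2$ for scalar functions $\psi$. Applying this to the coordinates of $H^{1/2}(x-\mathbb Ex)$ yields $\mu\sum_k\|V_k\|^2\le4\mathbb EF(x)$.

In (b), the penalized function is $\mu$-strongly convex and $(l+\alpha\sigma_p^2)$-smooth. With $\theta=8/\sigma_1$, we get $\mu\sum_k\|V_k\|^2\le\mu\mathbb E\|x\|^2\le2\mathbb EF(x)$.

In both cases, Lemma 3 and (6) give (5) with $A\lesssim1/\mu$ and $B\lesssim1$. Apply Lemma 2(b), noting that $2\theta\le1/\mu+l\theta^2$. ∎

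## IV. Convergence Rate by the Resonance Index

**Theorem 1.** Under Assumption 1, for every $\theta\ge8/\sigma_1$,
$$\min\Big\{\theta,\ \frac{R(\theta)}{16\mu}\Big\}\ \le\ \tau^*(T)\ \lesssim\ \frac{R(\theta)}\mu+l\theta^2 .$$
The lower bound holds for every $\theta>0$, and is realized by an objective with $2\mu$-Lipschitz gradient.

*Proof.* Write $R=R(\theta)$. We treat the two bounds in turn.

**Step 1: the upper bound.** We reveal a random time through noisy bits. Each bit collects the curvature of one singular subspace, and the resonance index limits how many other subspaces it spoils.

Fix a solution. Let $w_k=\|a_k\|^2$ and $M=\lceil256R\rceil$. In this step only, relabel so that $w_1\ge\dots\ge w_p$. Add dummy indices $k>p$ with $w_k=0$, $P_k=0$ and $\gamma_k\equiv0$.

Draw $t$ uniformly from $[0,\theta]$ and keep it hidden. Let $\mathbb E_r$ denote expectation over $t$ given the record of the first $r$ rounds, and let $\mathbb E$ denote total expectation. Round $r=1,\dots,p$ proceeds as follows.

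1. Call $k$ *open* if $|\mathbb E_{r-1}\gamma_k|\le1/4$ and $|\mathbb E_{r-1}\gamma_k^2|\le1/4$. Let $S_r$ consist of the $M$ smallest open indices outside $S_1\cup\dots\cup S_{r-1}$.
2. Using fresh randomness, choose $k\in S_r$ and $\phi\in\{\operatorname{Re}\gamma_k,\operatorname{Im}\gamma_k\}$ uniformly.
3. Draw $\epsilon=\pm1$ with probabilities $(1\pm\phi(t))/2$, and record $(k,\phi,\epsilon)$.

Put $\nu=\mathbb E_{r-1}\phi$ for the chosen function $\phi$, so that $|\nu|\le1/4$. By Bayes' rule, the round multiplies the conditional density of $t$ by
$$\frac{1+\epsilon\phi(t)}{1+\epsilon\nu}\le4. \tag{7}$$

*The sets $S_r$ carry half of the weight.* All indices are open in round 1, by Lemma 3. In round $r\ge2$, the density relative to the uniform distribution is at most $4^{r-1}$. By Lemma 1(c), the number of indices that are not open is at most
$$2\cdot16\cdot8(r-1)R\le(r-1)M.$$
Another $(r-1)M$ indices have been used. Hence the $i$th element of $S_r$ is at most $2(r-1)M+i$. Since the weights are nonincreasing, every outcome satisfies
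$$\sum_{r=1}^p\sum_{k\in S_r}w_k\ \ge\ \sum_{r=1}^p\sum_{i=1}^Mw_{2(r-1)M+i}\ \ge\ \frac12\sum_{k=1}^pw_k. \tag{8}$$

*Each round raises $F$.* Let $y_r=\mathbb E_rx(t)$. Condition on the earlier rounds and on $(k,\phi)$. Then $\epsilon$ has probability $(1+\epsilon\nu)/2$, and (7) gives
$$y_r-y_{r-1}=\frac{\epsilon\,v}{1+\epsilon\nu},\qquad v=\mathbb E_{r-1}[x(\phi-\nu)].$$
This increment has mean zero, and its projection on $E_k$ has mean square $\|P_kv\|^2/(1-\nu^2)$. Assumption 3 implies
$$F(y+\xi)\ge F(y)+\nabla F(y)^\top\xi+\tfrac\mu2\|P_k\xi\|^2 .$$
The conditional mean of $F(y_r)-F(y_{r-1})$ is therefore at least $\frac\mu2\|P_kv\|^2$.

The average of $\|P_kv\|^2$ over the two choices of $\phi$ is $\frac12\|V_k\|^2$, with $V_k$ as in Lemma 3 for $\mathbb E'=\mathbb E_{r-1}$. Averaging also over $k$, and using that $S_r$ is determined by the earlier rounds, we obtain
$$\mathbb EF(y_r)-\mathbb EF(y_{r-1})\ge\frac\mu{4M}\,\mathbb E\sum_{k\in S_r}\Big(\frac{w_k}{32}-\|P_kd(t)\|^2\Big). \tag{9}$$

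*Summation.* We have $F(y_0)\ge0$, and $\mathbb EF(y_p)\le\mathbb EF(x)$ by Jensen's inequality. The sets $S_r$ are disjoint, so the terms $\|P_kd(t)\|^2$ sum to at most $\|d(t)\|^2$. Thus (8) and (9) give
$$\sum_{k=1}^pw_k\le\frac{256M}\mu\mathbb EF(x)+64\,\mathbb E\|d\|^2 .$$
Together with (6), this proves (5) with $A=260M/\mu$ and $B=66$. Since $M\lesssim R$ and $2\theta\le1/\mu+l\theta^2$, Lemma 2(b) gives the upper bound.

**Step 2: the lower bound.** We construct an admissible function that stays small along one undamped motion.

Let $(s,c)$ attain (2). Choose unit vectors $v_k\in E_k$, and for $u\in\mathbb R^n$ define
$$G_u=\sum_{k=1}^p(u^\top v_k)\gamma_k,\qquad\Phi(u)=\frac1{4\mu}\left(\frac{\|G_u\|_{s,2\theta}^2}{s-1}+\|u\|^2\right). \tag{10}$$
Take $b=0$, and let $f=F=\Phi^*$ be the convex conjugate. Then $F\ge0=F(0)$.

Since $\Phi$ is $1/(2\mu)$-strongly convex, $\nabla F$ is $2\mu$-Lipschitz. The norm $\|u\|_*=\sum_{k=0}^p\|P_ku\|$ dominates both $\|u\|$ and $\sup_t|G_u(t)|$. Hence (F2) gives
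$$\Phi(u+u')+\Phi(u-u')-2\Phi(u)\le\|u'\|_*^2/\mu .$$
So $\Phi$ is $1/\mu$-smooth for $\|\cdot\|_*$. By (F3), $F$ is $\mu$-strongly convex for the dual norm $\max_k\|P_kx\|$. This is Assumption 3.

By duality in $L^s$, there is a complex function $h$ with $\|h\|_{s/(s-1),\theta}=1$ and $\mathbb E[hg_c]=\sqrt{sR}$. Put $\beta_k=\mathbb E[h\gamma_k]$. Cauchy–Schwarz gives $\|\beta\|^2\ge sR$.

Take the undamped motion with $a_0=0$ and $a_k=\beta_kv_k$. For $0\le t\le\theta$, Hölder's inequality gives
$$u^\top x^\circ(t)=\operatorname{Re}\frac1\theta\int_0^\theta h(\xi)G_u(t+\xi)\,\mathrm d\xi\le\sqrt2\,\|G_u\|_{s,2\theta}.$$
Consequently,
$$F(x^\circ(t))\le\max_{y\ge0}\Big(\sqrt2\,y-\frac{y^2}{4\mu(s-1)}\Big)\le2\mu s .$$
Suppose that $\tau=\tau(f,T)\le\theta$. Since $\|z^\circ(\tau)\|=\|\beta\|$ and $\|z(\tau)\|\le\|\beta\|/2$, Lemma 2(a) yields $sR/4\le4\mu s\tau$. Thus $\tau\ge R/(16\mu)$. ∎

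**Remark 1.** The lower bound is unchanged if only $C^\infty$ objectives are allowed. Convolving the even function $F$ with an even mollifier preserves Assumptions 2 and 3 and the minimizer, and changes its values arbitrarily little. There is no conflict with the local rate in [8], which then takes over only near the solution.

**Remark 2.** The slowdown can also last forever. Identify $\mathbb R^{2p}$ with $\mathbb C^p$. In (10), use $G_u=\sum u_ke^{jk\omega t}$, the norm over one period, and $s=2\ln(e+2\pi p)$.

Let $u$ maximize $\Phi$ on the unit sphere. Then $\nabla\Phi(u)=2\Phi(u)u$, so $\nabla F(u)=2\rho u$ with $\rho=1/(4\Phi(u))$. The calculation in Lemma 1(d) gives $\rho\lesssim\mu\ln(2p)/p$, independently of $\omega$.

Put $\zeta_k=-\rho+jk\omega$ and $T=\operatorname{diag}(|\zeta_k|)$. As in Step 2, $F$ is admissible. It is also homogeneous of degree two and invariant under the rotations $(x_k)\mapsto(e^{jk\omega t}x_k)$. Therefore
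$$x_k=u_ke^{\zeta_kt},\qquad\lambda_k=|\zeta_k|x_k/\zeta_k$$
solves (4) and decays exactly like $e^{-\rho t}$. For large $\omega$, every admissible quadratic for the same $T$ has rate $\gtrsim\mu$, by Lemma 4(a). Sums of spirals also serve as witnesses for heavy-ball dynamics in [11].

## V. Applications to Gain Selection

### A. Large gains

**Corollary 1.** For every $T$ satisfying Assumption 1,
$$\frac{R_\infty}{16\mu}\le\inf_{\eta>0}\tau^*(\eta T)\le\limsup_{\eta\to\infty}\tau^*(\eta T)\lesssim\frac{R_\infty}\mu .$$
A family of constraint matrices admits gains with $\tau^*=O(1/\mu)$ uniformly if and only if its sets of singular values have bounded Sidon constants.

*Proof.* The index of $\eta T$ on a window $\theta$ is $R(\eta\theta)$. In Theorem 1, let $\theta\to\infty$ for the lower bound, and take $\theta=\eta^{-1/2}$ for the upper bound. The last claim follows from (F4). ∎

In view of Lemma 4(b), $R_\infty$ is the factor that the penalty saves at large gain. It is bounded for lacunary singular values such as $\sigma_k=2^k$, and for rationally independent ones.

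### B. Finite gains

We first identify the worst spectrum with a given size and gap.

**Corollary 2.** For $p\ge2$,
$$\tau^*(T)\lesssim\frac p{\mu\ln p}+\frac l{\delta^2}.$$
The reverse inequality holds whenever $\sigma_k=k\delta$ for all $k$.

*Proof.* Take $\theta=8/\delta$ and $\|c\|=1$. Interpolating between (F1) and $|g_c|^2\le p$ gives $\|g_c\|_{s,\theta}^2\le2p^{1-2/s}$. Since $p^{-2/s}/s\le1/(2e\ln p)$, we obtain $R(\theta)\le p/(e\ln p)$. Theorem 1 gives the upper bound.

If $\sigma_k=k\delta$, periodicity and Lemma 1(d) give $R_\infty=R(2\pi/\delta)\gtrsim p/\ln p$, which accounts for the first term. For the second, take $f=\frac l2\|x\|^2$. The polynomial $\zeta^2+l\zeta+\delta^2$ has a root with real part at least $-2\delta^2/l$. Hence $\tau\ge l\ln2/(2\delta^2)$. ∎

An arbitrarily small perturbation makes the singular values rationally independent, but exploiting this is expensive. Theorem 1 with $\theta=p/\mu$ and Lemma 1(a),(d) show that, for every $T$,
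$$\tau^*(T)\gtrsim\frac1\mu\left(1+\frac p{\ln(e+p\sigma_p/\mu)}\right). \tag{11}$$
Thus time $O(1/\mu)$ always requires $\sigma_p/\mu$ to be exponentially large in $p$. Typical spectra attain (11).

**Corollary 3.** Draw the $p$ singular values independently and uniformly from $[0,\Sigma]$, and suppose that $\Gamma=\Sigma/\sqrt{\mu l}\ge(pl/\mu)^4$. With probability at least $1-256\,\Gamma^{-1/2}$,
$$\tau^*(T)\asymp\frac1\mu\Big(1+\frac p{\ln\Gamma}\Big).$$

*Proof.* The lower bound follows from (11), because $p\Sigma/\mu\le\Gamma^{5/4}$.

Let $\theta=(\mu l)^{-1/2}$ and $r=\lceil\frac14\log_{16}\Gamma\rceil$. Split the singular values, in the order drawn, into $q=\lceil p/r\rceil$ groups of size at most $r$.

Each group supports at most $2^r\binom{3r}r\le16^r$ nonzero integer vectors $(n_k)$ with $\sum|n_k|\le2r$. For each of them, the event $|\sum n_k\sigma_k|<8/\theta$ has probability at most $16/\Gamma$. The probability that any of these events occurs is at most $16^{r+1}q/\Gamma\le256\,\Gamma^{-1/2}$. Assume that none occurs. In particular, $\theta\ge8/\sigma_1$.

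Let $c$ be supported on one group, and let $1\le i\le r$. The frequencies of $g_c^{\,i}$ are $8/\theta$-separated, and the squared moduli of its coefficients sum to at most $i!\,\|c\|^{2i}$. By (F1), $\|g_c\|_{2i,\theta}^2\le2i\|c\|^2$.

Taking $i=\lceil s/2\rceil$ gives $\|g_c\|_{s,\theta}^2\le2s\|c\|^2$ for $2\le s\le2r$. The same bound holds for $s>2r$, since $|g_c|^2\le r\|c\|^2$.

Summing over the groups by the triangle and Cauchy–Schwarz inequalities gives $R(\theta)\le2q\lesssim1+p/\ln\Gamma$. Apply Theorem 1, with $l\theta^2=1/\mu$. ∎

### C. Relaxing partial strong convexity

The Sidon criterion survives under a weaker hypothesis.

**Assumption 4.** The restriction of $f$ to every translate of every $E_k$ is $\mu$-strongly convex.

For $C^2$ functions this reads $P_k\nabla^2fP_k\succeq\mu P_k$, the global form of the curvature condition in [8]. It does not imply strong convexity. When all $E_k$ have dimension at most one and $l\ge(p+1)\mu$, it even admits quadratics of rank one.

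**Theorem 2.** Define $\tau^{**}$ as $\tau^*$, with Assumption 4 in place of Assumption 3. There is a universal nondecreasing function $\psi$ such that
$$\frac{R_\infty}{16\mu}\le\inf_{\eta>0}\tau^{**}(\eta T)\le\limsup_{\eta\to\infty}\tau^{**}(\eta T)\le\frac{\psi(R_\infty)}\mu .$$

*Proof.* The lower bound follows from Corollary 1, since Assumption 3 implies Assumption 4.

The set $\{\pm\sigma_1,\dots,\pm\sigma_p\}$ has index at most $2R_\infty$. By (F4) and (F5), there is $K\ge1$, depending only on $R_\infty$, with the following property. For each $\epsilon\in\{\pm1\}^p$, some probability measure on the Bohr compactification has Fourier coefficients $\epsilon_k/K$ at $\pm\sigma_k$. To obtain it, divide the measure in (F5) by $K$ and add a multiple of Haar measure.

Let $\mathcal M$ denote the mean over all time. Convolving $x^\circ$ with this measure and applying Jensen's inequality gives
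$$\mathcal MF(x^\circ)\ge\mathcal MF\Big(a_0+K^{-1}\sum_{k=1}^p\epsilon_kP_kx^\circ\Big).$$
Average over the signs, one at a time. By Assumption 4,
$$\mathcal MF(x^\circ)\ge F(a_0)+\frac\mu{2K^2}\sum_{k=1}^p\mathcal M\|P_kx^\circ\|^2\ge\frac\mu{4K^2}\|z(0)\|^2 .$$

The admissible class is invariant under $F\mapsto F(r\,\cdot)/r^2$, so we may normalize $\|z(0)\|=1$. Its members are uniformly bounded and Lipschitz on the unit ball. By Arzelà–Ascoli, the almost periodic functions $F(x^\circ(\cdot))$ then form a relatively compact set in the supremum norm, so their averages converge uniformly. Hence a single window $\theta_0$ satisfies
$$\mathbb EF(x^\circ)\ge\frac{\mu}{8K^2}\|z(0)\|^2$$
for all admissible $F$ and all $z(0)$. For $\eta T$, the same holds with $\theta=\theta_0/\eta$.

Smoothness and $\|\nabla F\|^2\le2lF$ give $F(x^\circ)\le2F(x)+l\|d\|^2$. Thus (5) holds with $A=16K^2/\mu$ and $B=8K^2l/\mu$. Letting $\eta\to\infty$ in Lemma 2(b) proves the claim with $\psi=16K^2$. ∎

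## VI. Conclusion

Curvature on each singular subspace fully replaces the penalty for quadratic objectives at large gain. For general convex objectives, it does so exactly when the singular values form a Sidon set. Under partial strong convexity, the loss is the resonance index $R_\infty$, which ranges from a constant to order $p/\ln p$. Two questions remain open: the exact order of $\tau^*$ for an arbitrary spectrum at a fixed finite gain, and the optimal function $\psi$ in Theorem 2.

## References

[1] M. Li and M. Nagahara, "Exponential convergence of augmented primal-dual gradient algorithms for partially strongly convex functions," *Proc. ACC*, 2025; arXiv:2410.02192.

[2] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," *IEEE Control Syst. Lett.*, 3, 2019.

[3] N. K. Dhingra, S. Z. Khong, and M. R. Jovanović, "The proximal augmented Lagrangian method for nonsmooth composite optimization," *IEEE Trans. Autom. Control*, 64, 2019.

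[4] I. K. Ozaslan and M. R. Jovanović, "Tight lower bounds on the convergence rate of primal-dual dynamics for equality constrained convex problems," *Proc. CDC*, 2023.

[5] X. Chen and N. Li, "Exponential stability of primal-dual gradient dynamics with non-strong convexity," arXiv:1905.00298.

[6] I. K. Ozaslan, P. Patrinos, and M. R. Jovanović, "Stability of primal-dual gradient flow dynamics for multi-block convex optimization problems," arXiv:2408.15969.

[7] M. Li, L. Zhu, and M. Nagahara, "A common Lyapunov matrix approach to the exponential stability of augmented primal-dual gradient flow as LPV systems," arXiv:2604.15624.

[8] G. Wang and L. Chizat, "Local convergence of gradient methods for min-max games: Partial curvature generically suffices," arXiv:2305.17275.

[9] T. Holding and I. Lestas, "Stability and instability in saddle point dynamics, Part I," arXiv:1707.07349.

[10] S. Pokutta and B. Stellato, "The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization," arXiv:2610.15125.

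[11] D. Pasechnyuk-Vilensky and M. Takáč, "Exact (non-)accelerations of heavy-ball discretizations," arXiv:2611.13584.

[12] A. Haraux, "Une remarque sur la stabilisation de certains systèmes du deuxième ordre en temps," *Portugal. Math.*, 46, 1989.

[13] G. Pisier, "Martingales with values in uniformly convex spaces," *Israel J. Math.*, 20, 1975.

[14] M.-C. Chang, "A polynomial bound in Freiman's theorem," *Duke Math. J.*, 113, 2002.

[15] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, 23, 2013.

[16] H. L. Montgomery and R. C. Vaughan, "Hilbert's inequality," *J. London Math. Soc.* (2), 8, 1974.

[17] K. Ball, E. A. Carlen, and E. H. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Invent. Math.*, 115, 1994.

[18] S. M. Kakade, S. Shalev-Shwartz, and A. Tewari, "Regularization techniques for learning with matrices," *J. Mach. Learn. Res.*, 13, 2012.

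[19] W. Rudin, *Fourier Analysis on Groups*, Interscience, 1962, Section 5.7.

[20] G. Pisier, "Ensembles de Sidon et processus gaussiens," *C. R. Acad. Sci. Paris*, 286, 1978.

[21] S. W. Drury, "The Fatou–Zygmund property for Sidon sets," *Bull. Amer. Math. Soc.*, 80, 1974.
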